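\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bin}{\operatorname{binomial}}

\title{\bf Recovering Shredded Random Matrices in Subquadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The rows and the columns of a binary matrix are handed to us as two shuffled lists. Must we read them in full to put them back in order? For an $n\times n$ matrix with independent Bernoulli$(p)$ entries, the known algorithms do read everything, and take time of order $n^2$. For fixed $\delta>0$ and known $p$ with $\frac{\delta\log n}{n}\le p\le\frac12$, we give a randomized algorithm that has random access to the entries, runs in time $o(n^2)$, and with high probability outputs a description of all valid orderings. Its running time is $O(n/p+n^{7/4}\log^2 n)$ throughout this range, and $O(n^{5/3}\log^2n)$ for $p\ge n^{-1/4}$. For $p\le(n\log n)^{-2/3}$ it is $O(n/p)$, which we prove optimal up to a constant factor. If computation is free, the number of entries that must be read has order $n\log n/(p\log(1/p))$ over the whole range.
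\end{abstract}

\section{Introduction}

This paper concerns how quickly a shredded matrix can be put back together. Let $M$ be an $n\times n$ binary matrix. We receive its rows $\rho_1,\dots,\rho_n$ and its columns $\gamma_1,\dots,\gamma_n$, each list in an unknown order, and we call these vectors \emph{strips}. A \emph{solution} is a pair $(\sigma,\tau)$ of permutations of $[n]=\{1,\dots,n\}$ for which
\begin{equation}\label{eq:recon}
\begin{bmatrix}\rho_{\sigma_1}\\ \vdots\\ \rho_{\sigma_n}\end{bmatrix}
=\begin{bmatrix}\gamma_{\tau_1}\ \cdots\ \gamma_{\tau_n}\end{bmatrix}.
\end{equation}
The entries $M(i,j)$ are independent and equal $1$ with probability $p=p(n)$. Throughout, $\delta>0$ is fixed, logarithms are natural, and
\begin{equation}\label{eq:range}
\frac{\delta\log n}{n}\le p\le\frac12,\qquad d:=np.
\end{equation}

Atamanchuk, Devroye and Vicenzo \cite{ADV} introduced the problem. Their main theorem says that all solutions can be found in time $O(n^2)$ with high probability when $p\ge\frac{16(1+\epsilon)\log^2n}{n(\log\log n)^2}$, and in expected time $O(n^2)$ when $16$ is replaced by $36$. Balister, Kronenberg, Scott and Tamitegama \cite{BKST} showed that $M$ can be recovered in time $O(n^2)$ with high probability all the way down to the reconstructibility threshold, which they located at $p\sim\frac{\log n}{2n}$.

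As the input has $2n^2$ entries, quadratic time may look final. However, a solution consists of only $2n$ indices, and once it is known any entry of the reassembled matrix can be looked up in constant time. We show that with high probability a description of all solutions can be found in time $O(T)$, where
\begin{equation}\label{eq:T}
T=T(n,p)=\begin{cases}
n/p & \text{if } p\le(n\log n)^{-2/3},\\
n^{7/4}\log^2n & \text{if } (n\log n)^{-2/3}<p<n^{-1/4},\\
n^{5/3}\log^2n & \text{if } p\ge n^{-1/4}.
\end{cases}
\end{equation}
This is $o(n^2)$ on all of (\ref{eq:range}), a range that contains those of the two results above when $\delta\le 1/2$. The saving is a power of $n$ whenever $d$ is at least a fixed positive power of $n$. In the first case of (\ref{eq:T}) we prove a matching lower bound. In the other two cases we do not know the optimal time.

Our guarantee differs in one respect from that of \cite{ADV}. Their algorithm is always correct and has a random running time. Ours always stops within time $O(T)$, but may err with probability $o(1)$. We also give an algorithm that never errs and reads only $O(n\log n/p)$ entries in expectation, though it uses exhaustive search.

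As in \cite{BKST}, it helps to regard $M$ as the adjacency matrix of a bipartite graph $G$ whose two sides are the rows and the columns. The row strips define a copy $G_R$ of $G$, whose vertices are row strips and column positions. The column strips define a copy $G_C$, whose vertices are row positions and column strips. Solutions of (\ref{eq:recon}) are precisely the isomorphisms from $G_R$ to $G_C$. Here and below, isomorphisms preserve sides.

Section 2 reviews earlier work. Section 3 describes the algorithm, and Section 4 states and proves the main theorem. Section 5 determines how many entries have to be read. The proofs of the lemmas are collected in Section 6.

\section{Related Work and Motivation}

The algorithm of \cite{ADV} labels a row by counting its ones in the columns of each of several weights, and matches the labels in a trie. Its authors observe that the bottleneck is computing the weights, not matching the rows, and this observation motivates the present paper. The signatures and tries used below descend from theirs. The algorithm of \cite{BKST} identifies the vertices of large degree by iterated degree statistics and then deals with the rest. We use the same division into heavy and light vertices, and we quote one result from that paper as Lemma~\ref{lem:bkst}.

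The problem is a bipartite relative of isomorphism for random graphs. Babai, Erd\H{o}s and Selkow \cite{BES} label $G(n,1/2)$ by recognizing the vertices of largest degree and classifying the others by their adjacencies to them. Polynomial-time canonical labelling of $G(n,p)$, with high probability, is now known for every $p$; the last cases were settled by Anastos, Kwan and Moore \cite{AKM} and by Verbitsky and Zhukovskii \cite{VZ}. These algorithms read the whole graph.

Algorithms that read little of their input are studied in property testing. Fischer and Matsliah \cite{FM} test whether two unknown dense graphs are isomorphic or far from it, and Onak and Sun \cite{OS} reduced the number of queries to $n^{1+o(1)}$. These are query bounds for an approximate decision problem, whereas we need exact recovery and a bound on time. From \cite{FM} we take the idea of sampling vertices in both graphs so that the samples overlap. Keeping only sampled vertices with a rare property is analogous to the use of distinguished points in collision search \cite{vOW}.

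Finally, extending a few known pairs to a full correspondence is the subject of seeded graph matching. Yartseva and Grossglauser \cite{YG} do so by percolation, and Mossel and Xu \cite{MX} use large neighbourhoods. Ding, Ma, Wu and Xu \cite{DMWX} obtain seeds by comparing the neighbours' degrees of high-degree vertices. Our algorithm follows this general plan. What is new is that we find the seeds and extend them while reading a vanishing fraction of the matrix, in time comparable to the number of entries read.

\section{The Reconstruction Algorithm}

A \emph{probe} reads one entry of one strip. To \emph{scan} a vertex of $G_R$ or $G_C$ is to find its neighbourhood, using $n$ probes. For a set $S$ on one side, $N(S)$ is the union and $\Gamma(S)$ the intersection of the neighbourhoods of its members. A vertex is \emph{heavy} if its degree is at least $0.9d$, and \emph{light} otherwise. The \emph{trace} of a vertex $v$ on a set $A$ is $N(v)\cap A$.

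A set in $G_R$ is \emph{tied} to a set in $G_C$ if every isomorphism maps the first onto the second. A vertex is \emph{placed} once we have tied it to a single vertex of the other copy. Part One finds initial tied sets, called seeds. Parts Two and Three perform the same operations in both copies, so we describe them for one copy. These operations commute with isomorphisms, and hence turn tied sets into tied sets.

\subsection{Part One}

We distinguish five ranges of $p$. Four of them use a parameter $b$.
\[
\begin{array}{c|c|c|l}
\text{range}&p&b&\text{seeds are recognized by}\\ \hline
\mathrm A& p<n^{-7/8}& &\text{iterated degree statistics}\\
\mathrm B& n^{-7/8}\le p<n^{-1/2}\log n&p^{-1/2}&\text{signatures of rows}\\
\mathrm C& n^{-1/2}\log n\le p<n^{-3/8}&n^{1/4}&\text{signatures of pairs of rows}\\
\mathrm D& n^{-3/8}\le p<n^{-1/4}&n^{1/4}&\text{codegrees}\\
\mathrm E& n^{-1/4}\le p\le 1/2&n^{1/3}&\text{codegrees}
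\end{array}
\]

Let $\mathcal D_1(v)$ be the multiset of degrees of the neighbours of $v$, and let $\mathcal D_2(v)$ be the multiset of the $\mathcal D_1(u)$ with $u\in N(v)$. In range A, select each row vertex of each copy independently with probability $d^{-3}$, and compute $\mathcal D_2$ for the selected rows. Whenever two selected heavy rows, one from each copy, have the same $\mathcal D_2$, tie them. These are the seeds.

In ranges B--E, let $w$ be the largest integer with $\Prob(\bin(n,p)\ge w)\ge b^2/n$. Select each row vertex of each copy independently with probability $(\log n)/b$, scan it, and retain it if its degree is at least $w$. Let $X$ and $Y$ be the sets retained in $G_R$ and $G_C$. They are small, but they will have about $\log^2n$ rows of $M$ in common. We look for these rows as follows.

The \emph{signature} of a set $S$ of rows is the multiset of degrees of the columns in $\Gamma(S)$. Put $r=1$ in range B and $r=2$ in range C. Compute the signatures of all $r$-element subsets of $X$ and of $Y$, and tie one subset of $X$ to a subset of $Y$ with the same signature. This is the only seed.

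In ranges D and E, compute the codegrees $c(x,x')=|N(x)\cap N(x')|$ within $X$ and within $Y$. A \emph{$j$-chain} is a sequence $(x_1,y_1),\dots,(x_j,y_j)$ in $X\times Y$ in which the $x_i$ are distinct, the $y_i$ are distinct, and
\[
c(x_h,x_i)=c(y_h,y_i)\qquad\text{for all }h<i.
\]
List the $j$-chains for $j=1,\dots,34$ in turn. To find the extensions of a chain, sort $X$ and $Y$ by their vectors of codegrees with its members. The seeds are the pairs that occur in some $34$-chain. In range D we keep just one of them.

\subsection{Part Two}

A \emph{family} is a sequence $(A_1,\dots,A_s)$ of disjoint nonempty sets on one side, called classes. Its \emph{size} is $t=\sum_i|A_i|$. The \emph{profile} of a vertex $v$ on the other side is the vector $(|N(v)\cap A_i|)_{i\le s}$. Put $K=1600$, and call a family \emph{fine} if
\[
t\ge K/p\qquad\text{and}\qquad \max_i|A_i|\le n^{-1/20}\,t .
\]
We build a fine family of tied classes. We make no attempt to tell apart the vertices within a class, and this is what keeps the step cheap.

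In ranges A--D, start with the family whose classes are the seeds, listed in corresponding order in the two copies. Repeat the following \emph{round} until the size is at least $K/p$.
\begin{enumerate}[(1)]
\item Keep the shortest initial segment of classes whose size is at least $20K/(pd)$. If there is no such segment, keep all classes.
\item Replace each kept class $A_i$ by $N(A_i)\setminus N(A_1\cup\dots\cup A_{i-1})$, and scan the new vertices.
\item Discard the light vertices, split each class by degree in increasing order, and delete empty classes.
\end{enumerate}
In range E, let $\ell$ be the largest integer with $np^\ell\ge n^{1/3}$. Take a set $S$ of $\ell$ seeds, scan the columns in $\Gamma(S)$, and split them into classes by degree.

In every range, finish by placing each vertex whose profile with respect to the final family is unique.

\subsection{Part Three}

Put
\begin{equation}\label{eq:k}
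k=\left\lceil\frac{4\log n}{p\log(1/p)}\right\rceil .
\end{equation}
Suppose that we have a list of at least $n/2$ placed vertices on one side. A \emph{sweep} runs through $t=k,2k,4k,\dots$ while $t\le n/2$. For each $t$, it reads the traces of the still unplaced vertices of the other side on the first $t$ listed vertices. It then places those whose trace is unique among the ones just read. We perform one sweep from the vertices placed in Part Two, and then one sweep in the opposite direction.

Next we perform $\lceil\log n\rceil$ \emph{clean-up steps}. Each scans all unplaced vertices and computes their traces on the set of all placed vertices. It places every vertex whose trace is unique among the unplaced vertices of its side.

Finally, colour each unplaced vertex by its side and its trace on the placed vertices. The solutions correspond exactly to the colour-preserving isomorphisms between the subgraphs that the unplaced vertices induce in the two copies. Indeed, such a map respects all adjacencies involving an unplaced vertex, and adjacencies between placed vertices are respected because some solution exists. Group the coloured components of these subgraphs by isomorphism type, using brute force. The output consists of the placed pairs, the groups, and one solution. Every solution arises by pairing off the components of the two copies within each group and choosing an isomorphism for each pair. This output, which occupies $O(n)$ words, is what we mean by a \emph{description of all solutions}.

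\subsection{An Example}

Here is the idea of a sweep on a toy scale, with $*$ marking an unread entry. Let $n=4$, and suppose that $\gamma_3=(1,0,1,0)^T$ and $\gamma_1=(1,1,0,0)^T$ have been placed in positions $1$ and $2$. The four row positions then have traces $11,01,10,00$. Reading
\[
\rho_1=(0,0,*,*),\quad\rho_2=(1,1,*,*),\quad\rho_3=(1,0,*,*),\quad\rho_4=(0,1,*,*)
\]
gives $\sigma=(2,4,3,1)$. In the opposite direction, reading $\rho_2=(1,1,0,1)$, $\gamma_2=(1,*,*,*)^T$ and $\gamma_4=(0,*,*,*)^T$ gives $\tau=(3,1,4,2)$. Twelve of the $32$ input entries were not used.

\subsection{Time Complexity}

We work in the RAM model with unit-cost random choices. The strips are already in memory, and a probe takes unit time. Parameters that depend only on $n$, $p$ and $\delta$, such as $b$ and $w$, are given to the algorithm. Implicit constants may depend on $\delta$. We assume that $n$ is large, and have not tried to make the constants practical.

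A scan takes time $O(n)$. Each number in a signature or in $\mathcal D_2$ is paid for by one scan, which dominates the cost of sorting these objects. A trie groups $m$ binary strings of length $O(t)$ by equality in time $O(mt)$. This applies to traces on $t$ vertices. It also applies to profiles for a family of size $t$, which take at most $2t$ bits in unary. Thus Part Two costs $O(n)$ per vertex scanned, and the sweeps and clean-up steps cost $O(1)$ per probe. Extending a chain costs $O((|X|+|Y|)\log n)$, plus $O(1)$ for each extension found.

We stop the algorithm and report failure if it exceeds a suitable constant times $T$ steps, or if one of its instructions cannot be carried out.

\section{Main Result}

\begin{theorem}\label{thm:main}
Fix $\delta>0$, let $\frac{\delta\log n}{n}\le p\le\frac12$, and let $T(n,p)$ be given by (\ref{eq:T}). The algorithm runs in time $O(T(n,p))=o(n^2)$. Whatever the order of the strips, it outputs a description of all solutions with probability $1-o(1)$ over $M$ and its own random choices.
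\end{theorem}

If $np-\log n\to\infty$, then the solution is unique with high probability \cite[Corollary 2]{BKST}, so the algorithm returns the original orderings.

For the analysis we identify both copies with $G$ through the original orderings. The first three lemmas show that Part One finds correct seeds.

\begin{lemma}[Balister, Kronenberg, Scott and Tamitegama]\label{lem:bkst}
With high probability, $\mathcal D_2(x)\ne\mathcal D_2(x')$ for all distinct rows $x,x'$ with $\deg x\ge d/2$.
\end{lemma}

This combines two statements from \cite{BKST}. Their Lemma 10 gives a constant $C$ such that, for $C\log^2n\le d\le n/2$, all rows have distinct $\mathcal D_1$ with high probability. Note that $\mathcal D_2$ determines $\mathcal D_1$. Their Lemma 15 is the statement above for $\delta\log n\le d\le C\log^2n$, with any fixed $\delta,C>0$.

\begin{lemma}\label{lem:sig}
Suppose that $d\ge n^{1/8}$, $r\in\{1,2\}$ and $np^r\ge\log^2n$. With high probability, the $r$-element sets $S$ of rows have distinct signatures and all satisfy $|\Gamma(S)|\le2np^r$.
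\end{lemma}

\begin{lemma}\label{lem:chain}
In ranges B--E, put $I=X\cap Y$. With high probability,
\begin{equation}\label{eq:XY}
|X|,|Y|\le8b\log n\qquad\text{and}\qquad\tfrac12\log^2n\le|I|\le8\log^2n.
\end{equation}
In ranges D and E, with high probability there are at most $n^{1.3}$ chains of length at most $34$, and the pairs that occur in $34$-chains are exactly the pairs $(z,z)$ with $z\in I$.
\end{lemma}

The sets that arise later depend on $M$ in a complicated way. For this reason, the next three lemmas are stated for all sets or families simultaneously.

\begin{lemma}\label{lem:typical}
There are constants $C$ and $L$, depending only on $\delta$, such that the following hold with high probability.
\begin{enumerate}[(i)]
\item All degrees are at most $Cd$, and any two vertices have at most $0.6d$ common neighbours.
\item There are at most $ne^{-d/400}$ light vertices.
\item Every vertex has fewer than $L$ light neighbours, and every connected set of light vertices has fewer than $L$ members.
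\item If $A$ and $B$ lie on opposite sides and every vertex of $A$ has at least $d/5$ neighbours in $B$, then $|B|\ge\min\{n/1000,\ d|A|/20\}$.
\item If $S$ is a nonempty set on one side and $\mu=np^{|S|}\ge n^{1/8}$, then $\mu/2\le|\Gamma(S)|\le2\mu$, and at most $C(\mu/\sqrt d+n^{1/16})$ vertices of $\Gamma(S)$ have any given degree.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:profile}
With high probability, for every fine family at least $n/2$ vertices on the other side have a unique profile.
\end{lemma}

\begin{lemma}\label{lem:trace}
With probability $1-O(n^{-2})$, for every $t\ge k$ and every set $A$ of $t$ vertices on one side, the number of vertices on the other side whose trace on $A$ is not unique is at most
\[
u(t)=11ne^{-tp/16}+\frac{64}{p}\log\frac{en}{t}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume the conclusions of those lemmas that apply to the given $p$. Assume also that the number of selected rows in each copy is at most twice its mean, which holds with high probability. In ranges B--E there are no light vertices, by Lemma~\ref{lem:typical}(ii).

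\medskip\noindent\emph{Part One.}
In range A, Lemma~\ref{lem:bkst} shows that the seeds are correctly tied, and that they are exactly the heavy rows selected in both copies. Given $M$, their number is binomial with mean $(1-o(1))n/d^6$. As $n/d^6\ge n^{1/4}$, there are at least $n/(2d^6)$ seeds with high probability. Each of the $O(n/d^3)$ selected rows requires $O(d^2)$ scans, so the time is $O(n^2/d)=O(n/p)$.

In the other ranges, finding $X$ and $Y$ takes time $O(n^2\log n/b)$. In ranges B and C a seed is found because $|I|\ge2$, and it is correctly tied by Lemma~\ref{lem:sig}. The signatures require $O((b\log n)^r np^r)$ scans. The total time is therefore $O(n^2\sqrt p\log n)$ in range B and $O(n^{7/4}\log^2n)$ in range C.

In ranges D and E, Lemma~\ref{lem:chain} shows that the pairs found are the $(z,z)$ with $z\in I$. They are correctly tied, since every automorphism of $G$ fixes all rows by Lemma~\ref{lem:sig} with $r=1$. The codegrees take time $O(nb^2\log^2n)$, and the chains take time $O(n^{1.3}b\log^2n)=o(n^{5/3})$. The total is $O(n^{7/4}\log n)$ in range D and $O(n^{5/3}\log^2n)$ in range E.

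\medskip\noindent\emph{Part Two.}
Consider a round in ranges A--D. Let $m$ be the size of the largest class before it, and let $a$ be the number of vertices kept in step (1). Then $a\le20K/(pd)+m$, so the round scans
\begin{equation}\label{eq:round}
O(da)=O(1/p+dm)
\end{equation}
vertices. Every kept vertex is heavy, and so has at least $0.9d-L\ge d/5$ heavy neighbours. By Lemma~\ref{lem:typical}(iv), the new family has size
\begin{equation}\label{eq:grow}
t\ge\min\{n/1000,\ da/20\}.
\end{equation}
Since $K/p=o(n)$, a round with $a\ge20K/(pd)$ is the last. Every earlier round therefore keeps all its classes and multiplies the size by at least $d/20$.

In range A there are at most six rounds, because $\frac{n}{2d^6}(\frac d{20})^6\ge K/p$. After $j$ rounds each class has at most $(Cd)^j$ members. Hence $dm$ in every round, and the size of every final class, are $O(d^6)=O(n^{3/4})$. As $1/p>n^{7/8}$, the final family is fine and $O(1/p)$ vertices are scanned.

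In ranges B--D there are at most eight rounds, because $d\ge n^{1/8}$. By Lemma~\ref{lem:typical}(v), a vertex has $O(\sqrt d)$ neighbours of any given degree. So in round $j$ we have $m=O(d^{(j-1)/2})$ and $dm=O(d^{(j+1)/2})$. Moreover, round $j$ takes place only if $(d/20)^{j-1}<K/p$. There are three cases.
\begin{itemize}
\item If $j\ge3$, then $(j+1)/2\le j-1$, so $dm=O(1/p)$.
\item If $j=2$, then $d=O(\sqrt n)$, so $dm=O(d^{3/2})=O(\min\{n\sqrt p,n^{3/4}\})$.
\item If $j=1$, then $dm=O(d)=O(\min\{n\sqrt p,n^{3/4}\})$, since $p<n^{-1/4}$.
\end{itemize}
By (\ref{eq:round}), the number of vertices scanned is $O(1/p+n/b)=o(n)$. In particular, (\ref{eq:grow}) gives $t\ge da/20$ in the last round. A final class consists of neighbours of the $a$ kept vertices, all of one degree. It thus has $O(a\sqrt d)=O(t/\sqrt d)=O(n^{-1/16}t)$ members, and the family is fine.

In range E we have $\ell\le\log_2n\le|I|$ and $n^{1/3}\le np^\ell<n^{7/12}$. By Lemma~\ref{lem:typical}(v), the size $t$ of the family satisfies $K/p\le n^{1/3}/2\le t\le2n^{7/12}$. Its classes have size $O(t/\sqrt d+n^{1/16})$. So it is fine, and $O(n/b)$ vertices are scanned.

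In every range, Lemma~\ref{lem:profile} now shows that at least $n/2$ vertices on one side are placed.

\medskip\noindent\emph{Part Three.}
Note that $4/p\le k=o(n)$. By Lemma~\ref{lem:trace}, after the stage of a sweep that uses $t$ listed vertices, at most $u(t)$ vertices of the other side remain unplaced. Summing over $t=k,2k,4k,\dots$ up to $n/2$, the cost of a sweep is at most a constant times
\begin{equation}\label{eq:sweep}
nk+\sum_t t\,u(t)=nk+\frac{11n}{p}\sum_t tp\,e^{-tp/16}+\frac{64}{p}\sum_t t\log\frac{en}t=O(nk).
\end{equation}
The last stage has $t>n/4$, and it leaves $O(ne^{-d/64}+1/p)=O(1/p)$ vertices unplaced. So the second sweep can be run, and after it only $O(1/p)$ vertices are unplaced in all.

Let $H_i$ be the set of heavy vertices that are unplaced after $i$ clean-up steps. In step $i+1$, each $v\in H_{i+1}$ had the same trace as another vertex. By Lemma~\ref{lem:typical}(i), at most $0.6d$ of its neighbours were placed at that time. Hence $v$ has at least $0.3d-L\ge d/5$ neighbours in $H_i$. Since $|H_i|=o(n)$, applying Lemma~\ref{lem:typical}(iv) to each side gives $|H_{i+1}|\le20|H_i|/d$. Consequently all heavy vertices get placed, and the clean-up takes time
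\[
O\big(n/p+n^2e^{-d/400}\log n\big)=O(n/p).
\]
The remaining components have fewer than $L$ vertices each. Colouring and grouping them takes time $O(n/p+n\log n)=O(nk)$, and the output is correct.

\medskip
It remains to add up. We have $nk=O(n/p)$ in ranges A--D, and $nk=O(n^{5/4}\log n)$ in range E. The total time is thus $O(n/p)$ in range A, $O(n/p+n^2\sqrt p\log n)$ in range B, $O(n^{7/4}\log^2n)$ in ranges C and D, and $O(n^{5/3}\log^2n)$ in range E. In range B the first term dominates exactly when $p\le(n\log n)^{-2/3}$, and the second is at most $n^{7/4}\log^2n$. This gives $O(T)$, so the time limit is not reached.
\end{proof}

\section{Optimality and Probe Complexity}

We now count probes only. Part (a) below shows that the running time in Theorem~\ref{thm:main} is optimal when $p\le(n\log n)^{-2/3}$, since $Q\ge n/p$. Parts (a) and (b) together determine the order of the number of probes needed for every $p$ in (\ref{eq:range}).

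\begin{theorem}\label{thm:probes}
Assume (\ref{eq:range}), and put $Q=\dfrac{n\log n}{p\log(1/p)}$.
\begin{enumerate}[(a)]
\item If the two lists are in independent uniformly random orders, then any randomized algorithm that makes at most $Q/13$ probes outputs a solution with probability $o(1)$.
\item Some algorithm makes $O(Q)$ probes and finds all solutions with high probability.
\item Some algorithm finds all solutions for every shredded matrix, and makes $O(n\log n/p)$ probes in expectation on the random matrix $M$.
\end{enumerate}
No bound on running time is claimed in (b) or (c).
\end{theorem}

By (a), an algorithm whose success probability stays away from zero must make more than $Q/13$ probes with probability bounded away from zero. So the lower bound $\Omega(Q)$ also holds for expected time.

For the upper bounds, choose a set $U$ of $m$ row strips and a set $V$ of $m$ column strips uniformly at random, and scan them. A \emph{fit} consists of subsets $U_0\subseteq U$ and $V_0\subseteq V$, an injection $f$ from $U_0$ to the row positions, and an injection $g$ from $V_0$ to the column positions, such that the strips agree where they cross. Naming strips by their original positions, this means that
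\begin{equation}\label{eq:fit}
M(i,g(j))=M(f(i),j)\qquad\text{for all }(i,j)\in U_0\times V_0 .
\end{equation}
All fits can be listed without further probes. A strip is \emph{moved} by a fit if it is sent to a position other than its original one. A fit is \emph{full} if $U_0=U$ and $V_0=V$. It is \emph{dense} if $|U_0|,|V_0|\ge m/2$ and the matrix of common values in (\ref{eq:fit}) has at least $mp/4$ ones in each row and each column.

\begin{lemma}\label{lem:fit}
\begin{enumerate}[(i)]
\item If $24\log n/p\le m\le n/2$, then with probability $1-O(n^{-2})$ there is only one full fit.
\item If $p\le(24e)^{-2}$ and $m=200k$, then with high probability a dense fit exists and no dense fit moves a strip.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:probes}]
(a) After fixing its random choices, we may assume that the algorithm is deterministic and makes exactly $R=\lfloor Q/13\rfloor$ distinct probes. Given the two orders, each probe reads a cell of $M$. No cell is read more than twice, and a cell read for the first time is an independent Bernoulli$(p)$ variable. As $Rp\to\infty$, with high probability at most $4Rp$ answers equal $1$. The number of such strings of answers is at most
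\[
(1+p)^Rp^{-4Rp}\le e^{6Rp\log(1/p)}\le n^{6n/13}.
\]
So with high probability the output $\sigma$ lies in a fixed set of at most $n^{6n/13}$ permutations.

Let $h=\lceil n/2\rceil$. By Lemmas~\ref{lem:bkst} and \ref{lem:typical}(ii), with high probability every solution agrees with the original row ordering in at least $h$ places. A uniform permutation agrees with a fixed one in at least $h$ places with probability at most $\binom nh(n-h)!/n!=1/h!$. The success probability is therefore at most $o(1)+n^{6n/13}/h!=o(1)$.

\medskip
(c) Take $m=\lceil24\log n/p\rceil\ge k$. If $m>n/2$, read the whole input, which takes $O(nm)$ probes. Otherwise list the full fits. Every solution restricts to a full fit, so if there is only one, it places all of $U$ with certainty. Use $O(nm)$ probes to place the columns whose trace on $U$ is unique. Then perform two sweeps and scan all unplaced vertices. As in Part Three, the entries read now determine all solutions.

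If the full fit is not unique, or if too few vertices are placed to start a sweep, read the whole input and search exhaustively. The algorithm is thus always correct. Since $u(m)=o(n)$, Lemmas~\ref{lem:trace} and \ref{lem:fit}(i) together with (\ref{eq:sweep}) show that it makes $O(nm)$ probes with probability $1-O(n^{-2})$. It never needs more than $2n^2$ probes, so the expectation is $O(nm)$.

\medskip
(b) If $p>(24e)^{-2}$, then $n\log n/p=O(Q)$, and we use the algorithm of (c). Otherwise take $m=200k$ and choose any dense fit. With high probability it sends $U_0$ to the original positions, by Lemma~\ref{lem:fit}(ii). Also with high probability, only $o(m)$ rows of $U$ are light, and every automorphism fixes all heavy rows, by Lemmas~\ref{lem:typical}(ii) and \ref{lem:bkst}. We can therefore place $50k$ heavy rows of $U_0$. Since
\[
u(50k)\le11ne^{-12}+\frac{64n\log(ed)}{d}\le\frac n2,
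\]
we can continue as in (c), using $O(nk)=O(Q)$ probes with high probability. In both cases we stop if this budget is exceeded.
\end{proof}

For $p>(n\log n)^{-2/3}$ our results leave the optimal running time open. At $p=1/2$, for instance, its order lies between $n\log n$ and $n^{5/3}\log^2n$.

\section{Proofs of Lemmas}

For a binomial variable $Z$ with mean $\mu$, and for $0<\epsilon\le1$ and $z>0$, we use the Chernoff bounds
\[
\Prob(Z\le(1-\epsilon)\mu)\le e^{-\epsilon^2\mu/2},\qquad
\Prob(Z\ge(1+\epsilon)\mu)\le e^{-\epsilon^2\mu/3},\qquad
\Prob(Z\ge z)\le(e\mu/z)^z .
\]
We also use two standard consequences of Stirling's formula. Every atom of $Z$ is $O((\operatorname{Var}Z)^{-1/2})$, and if $\mu$ is a positive integer then $\Prob(Z=\mu)=\Omega(\mu^{-1/2})$.

\begin{proof}[Proof of Lemma \ref{lem:sig}]
The bound on $|\Gamma(S)|$ follows from the Chernoff and union bounds. For the signatures, fix distinct $r$-element sets $S$ and $S'$. It suffices to show that their signatures agree with probability $o(n^{-4})$.

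Let $F$ be the set of columns adjacent to all of $S$ and to none of $S'\setminus S$. Then $F\subseteq\Gamma(S)\setminus\Gamma(S')$. Its size $m$ is binomial with mean at least $np^r/4$, so $m\ge\frac18\log^2n$ except with probability $n^{-\omega(1)}$. Expose the rows in $S\cup S'$, and then all columns outside $F$. Equality of the signatures now prescribes the multiset of degrees in $F$. These degrees are independent copies of $r+\bin(n-|S\cup S'|,p)$, whose atoms are at most $C_0/\sqrt d$ for a constant $C_0$.

If $m\le d^{1/4}$, the prescribed multiset has probability at most $m!\,(C_0/\sqrt d)^m\le(C_0d^{-1/4})^m=n^{-\omega(1)}$. Otherwise $m>n^{1/32}$. Since the atoms tend to zero, we can divide the possible degrees into $300$ sets, each of probability at least $1/600$. The numbers of degrees falling in these sets form a multinomial vector. This vector has the law of $300$ independent Poisson variables, each of mean $\Theta(m)$, conditioned on their sum taking its mean value $m$. Its atoms are therefore $O(m^{-299/2})=O(n^{-299/64})=o(n^{-4})$.
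\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:chain}]
Let $Z\sim\bin(n,p)$. As $d\ge n^{1/8}$, we have $\Prob(Z\ge1.1d)<1/n$, and so $w<1.1d$. Hence
\[
\frac{\Prob(Z=w+1)}{\Prob(Z=w)}=\frac{(n-w)p}{(w+1)(1-p)}\ge\frac13 .
\]
It follows that $b^2/n\le\Prob(Z\ge w)\le4\Prob(Z\ge w+1)<4b^2/n$. Thus $|X|$ and $|Y|$ are binomial with mean between $b\log n$ and $4b\log n$, and $|I|$ is binomial with mean between $\log^2n$ and $4\log^2n$. This gives (\ref{eq:XY}).

Now put $q=(np^2)^{-1/2}$. In range D we have $b=n^{1/4}$ and $q\le n^{-1/8}$. In range E we have $b=n^{1/3}$ and $q\le n^{-1/4}$.

Let $W$ be a set of at most $34$ rows. Let $P_0$ be the set of columns with no neighbour in $W$, and for $z\in W$ let $P_z$ be the set of columns whose only neighbour in $W$ is $z$. Call $W$ \emph{generic} if $|P_0|\ge2^{-35}n$ and $|P_z|\ge2^{-35}d$ for all $z\in W$. By the Chernoff and union bounds, the event $\mathcal G$ that all such $W$ are generic has probability $1-o(1)$.

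Condition on the row degrees and on the random selections, which together determine $X$ and $Y$. We may assume (\ref{eq:XY}), and that all row degrees lie in $[0.9d,1.1d]$. The rows are now independent uniform subsets of prescribed sizes. Suppose that some rows have been exposed, including a generic set $W$, and that $x$ is an unexposed row. We claim that for any integers $c_z$,
\begin{equation}\label{eq:anti}
\Prob\big(c(x,z)=c_z\text{ for all }z\in W\big)=O(q^{|W|}).
\end{equation}
Indeed, $x$ is a vector of independent Bernoulli$(\deg(x)/n)$ entries conditioned on its sum, and the conditioning event has probability $\Omega(d^{-1/2})$. Under the product law, expose the entries outside $P_0$ and the sets $P_z$. The codegrees then prescribe the sum over each $P_z$, and the degree prescribes the sum over $P_0$. These sums are independent binomials, with variances $\Omega(dp)$ and $\Omega(d)$ respectively. They all take the prescribed values with probability $O(q^{|W|}d^{-1/2})$, which proves (\ref{eq:anti}).

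Call a pair $(x,y)$ \emph{true} if $x=y$ and \emph{false} otherwise. Consider a sequence of $h\le34$ false pairs, with distinct first coordinates and distinct second coordinates, in which each pair contains a row belonging to no other pair. Expose the pairs in order, leaving such a row until last within each pair. By (\ref{eq:anti}),
\begin{equation}\label{eq:private}
\Prob(\mathcal G\text{ holds and the sequence is a chain})=O\big(q^{h(h-1)/2}\big).
\end{equation}

A row outside $I$ occurs in at most one pair of a chain, and that pair is false. So deleting from a chain all its pairs in $I\times I$ leaves a sequence to which (\ref{eq:private}) applies. The deleted pairs and their locations can be chosen in $(\log n)^{O(1)}$ ways. The expected number of chains of length at most $34$, counted on $\mathcal G$, is therefore at most
\[
(\log n)^{O(1)}\max_{0\le h\le34}b^{2h}q^{h(h-1)/2}\le n^{5/4}(\log n)^{O(1)}.
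\]
Here the exponent of $n$ is at most $h(9-h)/16$ in range D and $h(19-3h)/24$ in range E, and both are at most $5/4$ for integer $h$. Markov's inequality gives the bound $n^{1.3}$.

Finally, suppose that a $34$-chain contains a false pair. If it has at least five true pairs, then five of them followed by the false pair form a chain on seven distinct rows. By (\ref{eq:anti}), the expected number of such chains on $\mathcal G$ is $O(|I|^5|X||Y|q^5)=o(1)$. Otherwise it has at least $30$ false pairs. Each shares a row with at most two others, so ten of them are pairwise disjoint. By (\ref{eq:private}), the expected number of chains of ten disjoint false pairs on $\mathcal G$ is $O((|X||Y|)^{10}q^{45})=o(1)$. So with high probability $34$-chains contain only true pairs. Conversely, any $34$ distinct true pairs form a chain, and $|I|\ge34$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:typical}]
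(i) For $C\ge6$, a degree exceeds $Cd$ with probability at most $2^{-Cd}$, which is $o(1/n)$ if also $C\ge3/\delta$. A codegree is binomial with mean $dp\le d/2$. It exceeds $0.6d$ with probability $e^{-\Omega(d)}$, and also with probability at most $(5p)^{0.6d}$. The first bound is $n^{-\omega(1)}$ if $d\ge\log^2n$, and the second is $n^{-\omega(1)}$ otherwise.

(ii) A vertex is light with probability at most $e^{-d/200}$. Apply Markov's inequality.

(iii) If the claim fails, then $G$ contains a tree on $L$ or $L+1$ vertices, of which $L$ are light. Fix a possible tree. The numbers of neighbours that its vertices have outside the tree are independent of each other and of its edges. Each is below $0.9d$ with probability at most $e^{-d/400}$. The expected number of such trees is thus $O(nd^Le^{-Ld/400})$, which tends to zero if $L>800/\delta$.

(iv) Suppose that $(A,B)$ is a counterexample, and put $m=|B|$. Then $d/5\le m<n/1000$, and we may shrink $A$ to size $a=\lceil20m/d\rceil\le m$. There are at least $da/5\ge4m$ edges between $A$ and $B$, while for fixed sets the expected number is $dam/n$. The probability that such sets exist is at most
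\[
2\sum_{d/5\le m<n/1000}\Big(\frac{en}m\Big)^{2m}\Big(\frac{5em}{n}\Big)^{4m}\le2\sum_{m\ge d/5}2^{-m}=o(1).
\]

(v) We have $|S|\le\log_2n$, so there are $e^{O(\log^2n)}$ choices of $S$ and of a degree. The size of $\Gamma(S)$ is binomial with mean $\mu$. The number of its vertices of a given degree is binomial with mean $O(\mu/\sqrt d)$. For large $C$, each of the stated bounds fails with probability at most $2^{-n^{1/16}}$, and the union bound applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:profile}]
By symmetry, consider families of columns. Call a row \emph{poor} for a set of columns if it has fewer than $800$ neighbours in that set. For a fixed set of at least $K/p$ columns, rows are poor independently, each with probability at most $e^{-200}$. Hence, with probability at least $1-4^ne^{-50n}$, every such set has at most $n/4$ poor rows.

Fix a fine family of size $t$, with class sizes $m_1,\dots,m_s$. We claim that any vector $(a_1,\dots,a_s)$ with $\sum_i a_i\ge800$ is the profile of a given row with probability at most $n^{-20}$. If $tp\le n^{1/40}$, then $m_ip\le n^{-1/40}$ for all $i$, and the probability is at most $\prod_i(m_ip)^{a_i}\le n^{-20}$.

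Suppose instead that $tp>n^{1/40}$. For $1\le m\le1/p$, a $\bin(m,p)$ variable takes each of the values $0$ and $1$ with probability at least $mp/4$. Its largest atom does not increase with $m$. So for every $m$, all atoms are at most $\exp(-\min\{mp,1\}/8)$. Since $m_i\le n^{-1/20}t$,
\[
\sum_i\min\{m_ip,1\}\ge\sum_im_i\min\{p,n^{1/20}/t\}=\min\{tp,n^{1/20}\}\ge n^{1/40}.
\]
The coordinates of a profile are independent, so the claim follows in this case too.

Now expose the rows one at a time. Each has conditional probability at most $n^{-19}$ of both repeating an earlier profile and not being poor for the union of the classes. The probability that at least $n/8$ rows do so is at most $2^nn^{-19n/8}$. There are at most $(n+1)^n$ families, so with high probability this happens for no fine family. The number of rows whose profile is not unique is then at most $n/4+2\cdot n/8=n/2$.
\end{proof}

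\begin{proof}[Proof of Lemma \ref{lem:trace}]
Fix $A$, and expose the traces one at a time. A trace has fewer than $tp/2$ elements with probability at most $e^{-tp/8}$. Any particular trace with at least $tp/2$ elements has probability at most $p^{tp/2}$. Since $t\ge k$, we have $p^{tp/4}\le1/n$, and hence $np^{tp/2}\le2^{-tp/4}\le e^{-tp/8}$. So each trace repeats an earlier one with conditional probability at most $2e^{-tp/8}$.

The number $Z$ of repeats is therefore dominated by a $\bin(n,2e^{-tp/8})$ variable, and at most $2Z$ traces are not unique. With $z=u(t)/2$, and using $2e<11/2$, we get
\[
\Prob(Z\ge z)\le\Big(\frac{2e\,ne^{-tp/8}}{z}\Big)^z\le e^{-ztp/16}\le\Big(\frac{en}t\Big)^{-2t}.
\]
There are at most $2(en/t)^t$ choices of $A$, and $k\ge4e\log n$. The total failure probability is at most $2\sum_{t\ge k}e^{-t}=O(n^{-2})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fit}]
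The sets of original positions of $U$ and $V$ are independent of $M$, so we regard them as fixed. If $i$ or $j$ is moved, then (\ref{eq:fit}) equates two distinct cells of $M$. By injectivity, a cell occurs in at most one equation on the left and at most one on the right. From any set of these equations we can therefore choose at least a third that involve pairwise disjoint pairs of cells. In both parts $m\le n/2$, so there are at most $(2mn)^v\le n^{2v}$ ways to choose $v$ moved strips and their images.

(i) A full fit that moves $v\ge1$ strips gives at least $vm/2$ such equations, and so at least $vm/6$ independent ones. Each holds with probability $1-2p(1-p)\le e^{-p}$. The probability that such a fit exists is at most $\sum_{v\ge1}n^{2v}e^{-vmp/6}=O(n^{-2})$.

(ii) Put $\kappa=mp$, so that $\kappa\ge800\log n/\log(1/p)\ge800$. Start from the $U\times V$ submatrix of $M$, and repeatedly delete a row or column with fewer than $\kappa/4$ ones. Suppose that $m/2$ deletions take place. Then $m/4$ of them are on the same side, and at that moment at least $m/2$ lines survive on the other side. This gives an $(m/4)\times(m/2)$ block, or its transpose, with fewer than $\kappa m/16$ ones, which is half the expected number. The probability that such a block exists is at most $2\cdot4^me^{-\kappa m/64}=o(1)$. If fewer deletions take place, the surviving strips in their original positions form a dense fit.

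A dense fit that moves $v\ge1$ strips gives at least $v\kappa/8$ equations that involve a moved strip and have both sides equal to $1$. Choose $z=\lceil v\kappa/24\rceil$ of them with disjoint cells. Their $2z$ cells are determined by the moved strips, the images of those strips, and a choice of $z$ among at most $vm$ pairs $(i,j)$. The probability that such a configuration exists is at most
\[
n^{2v}\Big(\frac{evm}{z}\Big)^zp^{2z}\le n^{2v}(24ep)^z\le n^{2v}p^{z/2}\le n^{-14v}.
\]
Summing over $v\ge1$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AKM} M. Anastos, M. Kwan and B. Moore. Smoothed analysis for graph isomorphism. \emph{Proceedings of STOC}, 2025. arXiv:2410.06095.

\bibitem{ADV} C. Atamanchuk, L. Devroye and M. Vicenzo. An algorithm to recover shredded random matrices. arXiv:2310.16715, 2023.

\bibitem{BES} L. Babai, P. Erd\H{o}s and S. M. Selkow. Random graph isomorphism. \emph{SIAM Journal on Computing} 9 (1980), 628--635.

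\bibitem{BKST} P. Balister, G. Kronenberg, A. Scott and Y. Tamitegama. Reconstruction of shredded random matrices. arXiv:2401.05058, version of January 2024.

\bibitem{DMWX} J. Ding, Z. Ma, Y. Wu and J. Xu. Efficient random graph matching via degree profiles. arXiv:1811.07821, 2018.

\bibitem{FM} E. Fischer and A. Matsliah. Testing graph isomorphism. \emph{SIAM Journal on Computing} 38 (2008), 207--225.

\bibitem{MX} E. Mossel and J. Xu. Seeded graph matching via large neighborhood statistics. arXiv:1807.10262, 2018.

\bibitem{OS} K. Onak and X. Sun. The query complexity of graph isomorphism: bypassing distribution testing lower bounds. \emph{Proceedings of STOC}, 2018.

\bibitem{vOW} P. C. van Oorschot and M. J. Wiener. Parallel collision search with cryptanalytic applications. \emph{Journal of Cryptology} 12 (1999), 1--28.

\bibitem{VZ} O. Verbitsky and M. Zhukovskii. Canonical labeling of sparse random graphs. \emph{Proceedings of STACS}, 2025. arXiv:2409.18109.

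\bibitem{YG} L. Yartseva and M. Grossglauser. On the performance of percolation graph matching. \emph{Proceedings of the First ACM Conference on Online Social Networks}, 2013.

\end{thebibliography}

\end{document}
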